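\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\la}{\lambda}
\newcommand{\step}[1]{\par\medskip\noindent{\it #1}\par\smallskip}

\begin{document}

\title{\bf Null control of a given state by one input\\ in a well chosen measurable subset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the heat equation with source $\alpha(t)\chi_\omega\xi_1$, where $\xi_1$ is the first Dirichlet eigenfunction. For suitable domains and sets $\omega$, such a scalar input is known to cancel finitely many modes. We prove that on a generic planar $C^3$ domain, and on certain boxes of every dimension, it can cancel all modes of any given initial state, in any time. The set $\omega$ is measurable and independent of time, and it depends on the state. In dimension at least two, the resulting time optimal control can be smooth and not bang-bang. Two sets, each with its own input, suffice on every bounded $C^3$ domain, whereas one set does not suffice on balls of dimension at least three. On an explicit box of each dimension at least five, the single set cannot always be open.
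\end{abstract}

\section{Introduction}

Throughout, $\Omega=\Omega_1\times\cdots\times\Omega_r\subset\R^n$, where $r\ge1$ and each factor is a bounded domain of class $C^3$. This covers cylinders and boxes as well as all bounded $C^3$ domains. Let $A=-\Delta$ with the Dirichlet condition, let $\la_1<\la_2\le\cdots$ be its eigenvalues, and let $\{\xi_i\}$ be a corresponding real orthonormal basis, with $\xi_1>0$. The norm of $L^2$ is written $\|\cdot\|$. For a measurable $\omega\subset\Omega$ and a scalar control $\alpha$, we consider
\begin{equation}\label{state}
\left\{\begin{array}{lll}
\partial_ty-\Delta y=\alpha(t)\chi_\omega(x)\xi_1(x)&\mbox{in}&\Omega\times\R^+,\\
y=0&\mbox{on}&\partial\Omega\times\R^+,\\
y(0)=y_0\in L^2(\Omega).
\end{array}\right.
\end{equation}
Our aim is to show that {\it on many domains, passing from $\Omega$ to a proper subset allows this single input to bring any one prescribed state exactly to rest}. With $\omega=\Omega$, it does so only for multiples of $\xi_1$.

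Given $\bar a>0$, consider the time optimal control problems
$$
(\cP_m)\quad\inf\{t\ge0\mid\langle y(t),\xi_i\rangle=0\ \mbox{for all}\ i\le m\},\qquad
(\cP_\infty)\quad\inf\{t\ge0\mid y(t)=0\},
$$
where $\alpha$ ranges over the measurable functions with $|\alpha|\le\bar a$. Wang and Xu \cite{WX} studied $(\cP_m)$, also with several inputs. For one input their conditions read:
\begin{itemize}
\item {\bf (D1)} $\la_1<\la_2<\cdots<\la_m$;
\item {\bf (D2)} $\langle\chi_\omega\xi_1,\xi_i\rangle\ne0$ for $i\le m$.
\end{itemize}
Under these conditions they proved that optimal controls exist and are bang-bang, that is, $|\alpha^*|=\bar a$ almost everywhere. They also showed that (D2) can be achieved for all $m$ at once by adding a small ball to $\omega$. We ask how much of this survives when $m=\infty$.

There is a classical obstruction. Put $\widehat\alpha(z)=\int_0^Te^{-z(T-t)}\alpha(t)\,dt$. Then $y(T)=0$ if and only if
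\begin{equation}\label{moment}
\widehat\alpha(\la_i)\,\langle\chi_\omega\xi_1,\xi_i\rangle=-e^{-\la_iT}\langle y_0,\xi_i\rangle\qquad\mbox{for all }i.
\end{equation}
Let $n\ge2$, so that $\sum1/\la_i=\infty$. An eigenfunction orthogonal to $\chi_\omega\xi_1$ cannot be steered to zero. If there is no such eigenfunction, then the spectrum is simple, and (\ref{moment}) with $y_0=\xi_1$ forces $\alpha=0$ by M\"untz's theorem. Hence no set serves all initial states, and $\omega$ must be allowed to depend on $y_0$. If any $L^2$ profile could replace $\chi_\omega\xi_1$, one could then solve (\ref{moment}) by division. The difficulty is that $\chi_\omega$ takes only two values.

We shall use the following conditions:
\begin{itemize}
\item {\bf (H1)} $\dim\Omega_1\le2$;
\item {\bf (H2)} $\min_{i\le m}(\la_{i+1}-\la_i)>\exp(-\la_m^{1/10})$ for infinitely many $m$.
\end{itemize}
The second is a mild quantitative form of (D1). Both hold for a generic planar $C^3$ domain (Lemma~\ref{generic}) and for the box
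\begin{equation}\label{box}
\Omega_\star=\prod_{p=1}^n\bigl(0,\ 2^{-(p-1)/(2n)}\pi\bigr)
\end{equation}
in any dimension (Remark~\ref{boxgap}).

Our results can be summarized in four statements.

$(a)$ Under (H1) and (H2), each $y_0$ can be steered to zero in any time by one smooth input and one measurable set. The set can be taken arbitrarily close in measure to any prescribed set (Theorem~\ref{one}).

$(b)$ Under the same conditions, for each $y_0$ and $\bar a$ there is a set for which $(\cP_\infty)$ has an optimal control. If $n\ge2$ and no coefficient of $y_0$ vanishes, then (D1) and (D2) hold for all $m$, and yet this control is unique, smooth and bounded by $\bar a/2$ (Theorem~\ref{time}).

$(c)$ Without (H1) and (H2), two sets with two inputs always suffice. The inputs can even be fixed in advance for all $\|y_0\|\le1$ (Theorem~\ref{two}). One set does not suffice if a factor of $\Omega$ is a ball of dimension at least three (Theorem~\ref{ball}).

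$(d)$ The sets in \cite{WX} are open, and this cannot be kept in $(a)$. On $\Omega_\star$ with $n\ge5$, there is a $y_0$ for which every successful set satisfies $0<|\omega\cap B|<|B|$ for all balls $B\subset\Omega$ (Theorem~\ref{rough}).

\medskip
Let us place these results among earlier ones. Null control by a scalar input goes back to the moment method of Fattorini and Russell \cite{FR}, which requires $\sum1/\la_i<\infty$. The same restriction is discussed in the work on actuator design \cite{PTZu}. A generic analogue of (D2) for the constant profile was recently obtained in \cite{Bo}. For a fixed $\omega$ and infinitely many inputs, the existence of time optimal controls is treated in \cite{LW}. Pouchol, Tr\'elat and Zhang \cite{PTZh} also use sets as controls, but their sets move in time and their controllability is approximate.

The closest work in method is that of Nazarov and Olevskii \cite{NO} and of Kislyakov and Perstneva \cite{KP}, who construct characteristic functions with thin Fourier spectrum. From them we borrow the device of adding oscillations $\theta(1-\theta)\cos Nx$ to a density $\theta$. We use it in the Baire category form familiar from convex integration \cite{DS}. In our problem the coefficients outside the thin set do not vanish. They are prescribed by $y_0$ and by the control, and the control in turn depends on the coefficients inside the thin set.

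\section{Studies of Problem $(\cP_\infty)$ where one set is chosen}

Write $\|f\|_*=\|f/\xi_1\|_{L^\infty(\Omega)}$. There is an integer $q$ such that
\begin{equation}\label{star}
\|f\|_*\le C\|A^qf\|\qquad\mbox{for }f\in D(A^q),
\end{equation}
and $f/\xi_1$ is then continuous in $\Omega$. Indeed, on a $C^3$ domain, elliptic estimates bound $\|\nabla\xi_i\|_\infty$ by a power of $\la_i$, and Hopf's lemma gives $\xi_1\ge c\,{\rm dist}(\cdot,\partial\Omega)$. So $\|\xi_i\|_*$ grows at most polynomially. The same follows for product eigenfunctions. Now (\ref{star}) follows from the Cauchy--Schwarz inequality and Weyl's law $\la_i\asymp i^{2/n}$.

Let $\cD_T$ be the space of real functions in $C^\infty(\R)$ supported in $[0,T]$. We need three lemmas. The first is a standard multiplier construction.

\begin{Lemma}\label{mult}
For each $T>0$ there is an entire function $M$, with $M(\la)\ge\exp(-C\la^{9/10})$ for $\la\ge0$, which has the following property. If $H$ is entire, real on $\R$, and $|H(z)|\le L\exp(L|z|^{3/4})$, then $MH=\widehat\alpha$ for some $\alpha\in\cD_T$ with $\|\alpha\|_\infty\le C(L,T)$.
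\end{Lemma}

\begin{proof}
Let $\tau_p=c\,p^{-10/9}$, with $\sum_{p\ge1}\tau_p=T$. Put $\varphi(w)=(1-e^{-w})/w$ and $M(z)=\prod_p\varphi(\tau_pz)$. For $w\ge0$ we have $\varphi(w)\ge1/(1+w)$, and $\sum_p\log(1+\tau_p\la)\le C\la^{9/10}$. This gives the lower bound.

Next, $|\varphi(w)|\le\min\{1,2/|w|\}\,e^{\max\{0,-{\rm Re}\,w\}}$, and $\tau_p|z|\ge4$ for at least $c|z|^{9/10}-1$ indices. Hence
$$|M(z)|\le C\exp\bigl(-c|z|^{9/10}+T\max\{0,-{\rm Re}\,z\}\bigr).$$
The Paley--Wiener theorem provides $\alpha$, and $2\pi\|\alpha\|_\infty\le\int_\R|(MH)(\ii s)|\,ds$.
\end{proof}

The second lemma turns densities into sets. Here $e_1,\dots,e_d$ is the standard basis of $\R^d$.

\begin{Lemma}\label{baire}
Let $\cG\subset L^2(\Omega;\R^d)$ be weakly sequentially closed. Suppose that for all $\theta\in\cG$, $p\le d$ and $h\in C_c^\infty(\Omega)$, there are $N_l\to\infty$ and $\theta^l\in\cG$ such that $\theta^l-\theta$ is continuous and
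\begin{equation}\label{osc}
\|\theta^l-\theta-h\cos(N_lx_1)\,e_p\|_\infty\to0.
\end{equation}
Let $\cX_0$ be the set of continuous elements of $\cG$ whose range lies in a compact subset of $(0,1)^d$. Then each element of $\cX_0$ is a weak limit of $\{0,1\}^d$-valued elements of $\cG$.
\end{Lemma}

\begin{proof}
Let $\theta\in\cX_0$ and $p\le d$. Choose $h\in C_c^\infty(\Omega)$ with $0\le h\le\theta_p(1-\theta_p)$ and $\|h\|\ge\frac12\|\theta_p(1-\theta_p)\|$. If $\eta\le\theta_p\le1-\eta$, then $\eta^2\le\theta_p\pm h\le1-\eta^2$. So $\theta^l\in\cX_0$ for large $l$, and
\begin{equation}\label{gain}
\theta^l\rightharpoonup\theta,\qquad\lim_l\|\theta^l-\theta\|=\|h\|/\sqrt2\ge\tfrac13\|\theta_p(1-\theta_p)\|.
\end{equation}

The weak closure $\cX$ of $\cX_0$ is compact and metrizable in the weak topology, and $\cX\subset\cG$. By Parseval's identity, $\theta\mapsto\|\theta\|^2$ is a pointwise limit of continuous functions on $\cX$. By Baire's theorem, its points of continuity are dense.

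Let $\theta$ be such a point. Every sequence in $\cX$ that converges weakly to $\theta$ then converges strongly. Take $u^j\in\cX_0$ with $u^j\rightharpoonup\theta$. By (\ref{gain}) and a diagonal choice, there are $v^j\in\cX_0$ with $v^j\rightharpoonup\theta$ and
$$\|v^j-u^j\|\ge\tfrac13\|u^j_p(1-u^j_p)\|-1/j.$$
Both sequences converge strongly to $\theta$. Therefore $\theta_p(1-\theta_p)=0$ a.e., for each $p$.
\end{proof}

The third lemma says that the oscillations in (\ref{osc}) can be made from few eigenfunctions. It is the only place where (H1) is used. Write $\Pi_W$ for the orthogonal projection onto ${\rm span}\{\xi_i\mid i\in W\}$.

\begin{Lemma}\label{window}
Assume (H1) and (H2). To each large $\Lambda$ one can assign a number $N\in[\sqrt\Lambda/4,\sqrt\Lambda/2]$ and a set $W\subset\{i\mid\Lambda/16\le\la_i\le\Lambda\}$ with $\#W\le C\Lambda^{3/4}$, in such a way that for every $f\in C_c^\infty(\Omega)$,
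$$\|(I-\Pi_W)(f\cos Nx_1)\|_*\to0\qquad\mbox{as }\Lambda\to\infty.$$
\end{Lemma}

\begin{proof}
Write $A=A_1+A'$, where $A_1$ acts in the variables of $\Omega_1$, and $A'=0$ if $r=1$. The spectrum is simple, so each $\xi_i$ is a product. Thus $A_1\xi_i=\mu_i\xi_i$ and $A'\xi_i=\mu_i'\xi_i$, with $\mu_i+\mu_i'=\la_i$.

Put $R=\sqrt\Lambda$ and $\rho=R^{1/(2n)}$. By (H1), $\Omega_1$ has at most $CR^2$ eigenvalues below $\Lambda$. The interval $[R/4,R/2]$ contains at least $cR/\rho$ disjoint intervals $[N-\rho,N+\rho]$. One of them contains at most $CR\rho$ square roots of eigenvalues of $\Omega_1$. With this $N$, set
$$W=\{i\mid|\sqrt{\mu_i}-N|\le\rho,\ \mu_i'\le\rho^2\}.$$
Then $\#W\le CR\rho\cdot\rho^{n-1}=C\Lambda^{3/4}$, and $\Lambda/16\le\la_i\le\Lambda$ on $W$.

Let $\psi=f\cos Nx_1$. For every integer $s\geq 1$, differentiation gives $\|(A_1-N^2)^s\psi\|\le C_sN^s$ and $\|(A')^s\psi\|\le C_s$. If $i\notin W$, then $|\mu_i-N^2|\ge N\rho$ or $\mu_i'>\rho^2$. Hence $\|(I-\Pi_W)\psi\|\le C_s\rho^{-s}$, and
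$$\|A^q(I-\Pi_W)\psi\|^2\le\|(I-\Pi_W)\psi\|\,\|A^{2q}\psi\|\le C_s\rho^{-s}R^{4q}.$$
Take $s>8nq$ and use (\ref{star}).
\end{proof}

\begin{Theorem}\label{one}
Assume (H1) and (H2). Let $T>0$, $\varepsilon>0$, and let $\omega_0\subset\Omega$ be measurable. Then there is a constant $C$ with the following property. For each $y_0\in L^2(\Omega)$ there are a measurable $\omega\subset\Omega$ and an $\alpha\in\cD_T$ such that
$$|\omega\triangle\omega_0|<\varepsilon,\qquad\|\alpha\|_\infty\le C\|y_0\|,$$
and the solution of (\ref{state}) satisfies $y(T)=0$.
\end{Theorem}

\begin{proof}
We may assume $\|y_0\|=1$. No constant below depends on $y_0$. The equations (\ref{moment}) with indices in a thin set $S$ will be solved by the choice of $\alpha$, and all the others by the choice of $\omega$. There are four steps.

\step{Step 1. The thin set of modes.}
Approximate $\chi_{\omega_0}$ in $L^1$ by $\eta+f$, where $\eta>0$ is small, $f\in C_c^\infty(\Omega)$ and $0\le f\le1-2\eta$. Since $(\eta+f)\xi_1\in D(A^q)$, its eigenfunction expansion converges in $\|\cdot\|_*$. Truncating it, we get a function $\theta^0$ with range in a compact subset of $(0,1)$ such that
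$$\|\theta^0-\chi_{\omega_0}\|_{L^1}<\varepsilon/2,\qquad\theta^0\xi_1\in{\rm span}\{\xi_1,\dots,\xi_{m_0}\}.$$
Among the numbers $\la_m$ given by (H2), choose large $\Lambda_1,\Lambda_2,\dots$ with $\Lambda_1>16\la_{m_0}$ and $\Lambda_{l+1}>16\Lambda_l$. Let $N_l$ and $W_l$ be given by Lemma~\ref{window}, and put $S=\{1,\dots,m_0\}\cup\bigcup_lW_l$. Then
\begin{equation}\label{thin}
\#\{i\in S\mid\la_i\le\la\}\le C\la^{3/4},\qquad
|\la_j-\la_i|\ge d_i:=e^{-C\la_i^{1/10}}\quad(i\in S,\ j\ne i).
\end{equation}
Define
$$P(z)=\prod_{i\in S}(1-z/\la_i),\qquad P_i(z)=\frac{P(z)}{z-\la_i}\quad(i\in S).$$
By (\ref{thin}), all these functions are bounded by $C\exp(C|z|^{3/4})$.

For any $j$, consider $\prod_{i\in S,\,i\ne j}|1-\la_j/\la_i|$. At most $C\la_j^{3/4}$ factors have $\la_i\le2\la_j$, and each is at least $\exp(-C\la_j^{1/10})$. The product of the others is at least
$$\exp\Bigl(-2\la_j\sum_{i\in S,\ \la_i>2\la_j}\la_i^{-1}\Bigr)\ge\exp(-C\la_j^{3/4}).$$
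So the whole product is at least $\exp(-C\la_j^{17/20})$. Put $\pi_j=P(\la_j)$ for $j\notin S$, and $\pi_j=P_j(\la_j)$ for $j\in S$. With $M$ from Lemma~\ref{mult}, we conclude that
\begin{equation}\label{gamma}
\gamma_j:=-\frac{e^{-\la_jT}\langle y_0,\xi_j\rangle}{M(\la_j)\pi_j}\qquad\mbox{satisfies}\qquad|\gamma_j|\le C_0e^{-3\la_jT/4}.
\end{equation}

\step{Step 2. A weakly closed family of densities which steer $y_0$ to zero.}
For $\kappa>0$ and $i\in S$, put
$$\delta_i=\kappa e^{-\la_iT/2},\qquad\sigma_i=\frac{C_0e^{-3\la_iT/4}}{\delta_id_i}.$$
Then $\sum\sigma_i<\infty$. Let $K\ge2\sum\sigma_i$; both $\kappa$ and $K$ will be fixed in Step 3. Call a real sequence $b=(b_i)_{i\in S}$ {\it allowed} if $|b_i|\ge\delta_i$ for all $i\in S$. For such $b$, define
$$D_j(b)=K+\sum_{i\in S}\frac{\gamma_i}{b_i(\la_j-\la_i)}\quad(j\notin S),\qquad
\Gamma(b)=\sum_{j\notin S}\frac{\gamma_j}{D_j(b)}\,\xi_j.$$
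The $i$-th term of the first series has modulus at most $\sigma_i$, so $D_j(b)\ge K/2$. By (\ref{star}) and (\ref{gamma}), $\Gamma(b)\in D(A^q)$ and
\begin{equation}\label{Gamma}
\|\Gamma(b)\|_*\le\frac CK,\qquad\|\Gamma(b)-\Gamma(b')\|_*\le\frac C{K^2}\sum_{i:\ b_i\ne b_i'}\sigma_i
\end{equation}
for allowed $b,b'$, with $C$ independent of $\kappa$ and $K$.

Let $\cG$ be the set of $\theta\in L^2(\Omega)$ such that $b=(\langle\theta\xi_1,\xi_i\rangle)_{i\in S}$ is allowed and
$$\langle\theta\xi_1,\xi_j\rangle=\gamma_j/D_j(b)\qquad\mbox{for all }j\notin S.$$
By dominated convergence, $\cG$ is weakly sequentially closed. For $\theta\in\cG$, put
$$H=KP+\sum_{i\in S}\frac{\gamma_i}{b_i}P_i.$$
Since $\sum|\gamma_i/b_i|\le C/\kappa$, Lemma~\ref{mult} gives $\alpha\in\cD_T$ with $\widehat\alpha=MH$ and $\|\alpha\|_\infty\le C(\kappa,K)$. We have $H(\la_j)=\pi_j\gamma_j/b_j$ for $j\in S$, and $H(\la_j)=\pi_jD_j(b)$ for $j\notin S$. In both cases,
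\begin{equation}\label{solved}
\widehat\alpha(\la_j)\langle\theta\xi_1,\xi_j\rangle=M(\la_j)\pi_j\gamma_j=-e^{-\la_jT}\langle y_0,\xi_j\rangle.
\end{equation}

\step{Step 3. The family $\cG$ contains a density close to $\theta^0$.}
Choose an allowed $b$ with $|b_i-\langle\theta^0\xi_1,\xi_i\rangle|\le\delta_i$ for $i\in S$. Define $\theta^*$ by $\theta^*\xi_1=\sum_{i\in S}b_i\xi_i+\Gamma(b)$. Then $\theta^*$ is continuous, belongs to $\cG$, and
$$\|\theta^*-\theta^0\|_\infty\le C\kappa+C/K.$$
Fix $\kappa$ small and then $K$ large, independently of $y_0$, so that $\theta^*$ has range in a compact subset of $(0,1)$ and $\|\theta^*-\chi_{\omega_0}\|_{L^1}<\varepsilon$.

\step{Step 4. The family $\cG$ contains a suitable characteristic function.}
Let $\theta\in\cG$, with sequence $b$, and let $h\in C_c^\infty(\Omega)$. Put $\psi_l=h\xi_1\cos N_lx_1$. Choose an allowed $b^l$ which equals $b$ outside $W_l$ and satisfies $|b_i^l-b_i-\langle\psi_l,\xi_i\rangle|\le\delta_i$ on $W_l$. Define $\theta^l$ by
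$$(\theta^l-\theta)\xi_1=\sum_{i\in W_l}(b^l_i-b_i)\xi_i+\Gamma(b^l)-\Gamma(b).$$
Then $\theta^l\in\cG$ and $\theta^l-\theta$ is continuous. By (\ref{star}), (\ref{Gamma}) and Lemma~\ref{window},
$$\|\theta^l-\theta-h\cos N_lx_1\|_\infty\le\|(I-\Pi_{W_l})\psi_l\|_*+C\sum_{i\in W_l}(\delta_i\la_i^q+\sigma_i)\to0.$$
Lemma~\ref{baire}, with $d=1$, now gives sets $\omega^j$ with $\chi_{\omega^j}\in\cG$ and $\chi_{\omega^j}\rightharpoonup\theta^*$. Consequently,
$$|\omega^j\triangle\omega_0|=\int_{\omega_0}(1-\chi_{\omega^j})+\int_{\Omega\setminus\omega_0}\chi_{\omega^j}\ \longrightarrow\ \|\theta^*-\chi_{\omega_0}\|_{L^1}<\varepsilon.$$
Take $\omega=\omega^j$ with $j$ large. For $\theta=\chi_\omega$, (\ref{solved}) is exactly (\ref{moment}).
\end{proof}

\begin{Theorem}\label{time}
Assume (H1) and (H2). Let $y_0\ne0$, $\bar a>0$, $\varepsilon>0$, and let $\omega_0\subset\Omega$ be measurable. Then there is a measurable $\omega$ with $|\omega\triangle\omega_0|<\varepsilon$ such that:

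$(i)$ Problem $(\cP_\infty)$ has an optimal control.

$(ii)$ If $n\ge2$ and $\langle y_0,\xi_i\rangle\ne0$ for all $i$, then (D1) and (D2) hold for every $m$. Up to the optimal time, the optimal control of $(\cP_\infty)$ is unique, smooth, and bounded by $\bar a/2$.
\end{Theorem}

\begin{proof}
Apply Theorem~\ref{one}, with $T=1$, to $e^{-t_0A}y_0$ with $t_0$ large. This gives $\omega$ and a smooth $\alpha$, supported in $[t_0,t_0+1]$, with $|\alpha|\le\bar a/2$ and $y(t_0+1)=0$. So admissible controls exist. A weak-star limit $\alpha^*$ of a minimizing sequence satisfies (\ref{moment}) at the optimal time $t^*\in(0,t_0+1]$. This proves $(i)$.

In case $(ii)$, (H2) gives (D1) and (\ref{moment}) gives (D2). For any optimal $\alpha^*$, (\ref{moment}) also gives
$$\int_0^{t_0+1}e^{\la_it}\bigl(\alpha-\chi_{(0,t^*)}\alpha^*\bigr)\,dt=0\qquad\mbox{for all }i.$$
The $\la_i$ are distinct and $\sum1/\la_i=\infty$. By M\"untz's theorem, $\alpha^*=\alpha$ a.e.\ on $(0,t^*)$.
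\end{proof}

\begin{Remark}\rm
The proofs of \cite[Theorems 3.1 and 3.4]{WX} use $\omega$ only through its matrix of coefficients, so they apply to measurable sets. In case $(ii)$, therefore, every $(\cP_m)$ has the bang-bang property, while $(\cP_\infty)$ does not.

The control above is also admissible for the problem with infinitely many inputs in \cite[Remark 4.3]{WX}, whenever $a_1\ge\bar a$. For our $\omega$ and $y_0$, that problem thus has optimal controls however fast the bounds $a_i$ decay.
\end{Remark}

\section{Studies of the case where two sets are chosen}

In this section neither (H1) nor (H2) is assumed.

\begin{Theorem}\label{two}
For each $T>0$ there are $\alpha_1,\alpha_2\in\cD_T$ with the following property. For every $y_0$ with $\|y_0\|\le1$, there are measurable sets $\omega_1,\omega_2\subset\Omega$ such that the solution of
$$\partial_ty+Ay=\bigl(\alpha_1(t)\chi_{\omega_1}+\alpha_2(t)\chi_{\omega_2}\bigr)\xi_1,\qquad y(0)=y_0,$$
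vanishes at time $T$.
\end{Theorem}

\begin{proof}
We proceed in three steps.

\step{Step 1. Slowly varying functions of $A$ act on oscillations almost as scalars.}
Let $|F^{(j)}(\la)|\le C_j\la^{-j}$ for all $j\ge0$ and $\la>0$. Let $\psi=f\cos Nx_1$, with $f\in C_c^\infty(\Omega)$. We claim that
\begin{equation}\label{symbol}
\|F(A)\psi-F(N^2)\psi\|_*=O(1/N)\qquad\mbox{as }N\to\infty.
\end{equation}
With $s=2q+1$, write
$$F(\la)=\sum_{j<s}\frac{F^{(j)}(N^2)}{j!}(\la-N^2)^j+R(\la).$$
Then $|R(\la)|\le C|\la/N^2-1|^s$ for all $\la>0$. This is Taylor's formula when $|\la/N^2-1|\le1/2$, and otherwise each term obeys the bound separately.

The function $(A-N^2)^j\psi$ is uniformly $O(N^j)$ and is supported in ${\rm supp}\,f$. So the terms with $1\le j<s$ contribute $O(N^{-j})$ to (\ref{symbol}). By (\ref{star}),
$$\|R(A)\psi\|_*\le CN^{-2s}\|A^q(A-N^2)^s\psi\|\le CN^{2q-s}.$$
This proves the claim.

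\step{Step 2. The inputs.}
Let $E(z)=e^{\ii\phi_0}\prod_{l\ge1}(1+\ii2^{-l}z)$, an entire function of order zero. For $\la>0$,
$$E(\la)=|E(\la)|e^{\ii\phi(\la)},\qquad|E(\la)|\ge1,\qquad\phi(\la)=\phi_0+\sum_{l\ge1}\arctan(2^{-l}\la).$$
Choose $\phi_0$ so that $\phi(\la_1)=-\pi/4$. The function $\phi$ increases to infinity. For $j\ge1$ and $t>0$ we have $|t^j\arctan^{(j)}t|\le C_j\min\{t,1/t\}$, and hence $|\phi^{(j)}(\la)|\le C_j\la^{-j}$.

Let $H_1,H_2$ be the entire functions that equal ${\rm Re}\,E$ and ${\rm Im}\,E$ on $\R$. By Lemma~\ref{mult}, define $\alpha_p\in\cD_T$ by $\widehat\alpha_p=KMH_p$, where $K$ is a large constant. Put $U_1=\cos\phi(A)$, $U_2=\sin\phi(A)$ and
$$g=-\sum_i\frac{e^{-\la_iT}\langle y_0,\xi_i\rangle}{KM(\la_i)|E(\la_i)|}\,\xi_i,\qquad\mbox{so that}\quad\|A^qg\|\le C/K.$$
Then $y(T)=0$ exactly when $(\chi_{\omega_1},\chi_{\omega_2})$ lies in the weakly closed set
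$$\cG=\{\theta\in L^2(\Omega;\R^2)\mid U_1(\theta_1\xi_1)+U_2(\theta_2\xi_1)=g\}.$$

\step{Step 3. The sets.}
We have $(U_1+U_2)\xi_1=0$ and $U_1^2+U_2^2=I$. So the continuous pair $\theta_p^*=\frac12+U_pg/\xi_1$, $p=1,2$, lies in $\cG$. Fix $K$, independently of $y_0$, so that its values lie in $[\frac14,\frac34]^2$.

Let $\theta\in\cG$ and $h\in C_c^\infty(\Omega)$. Choose $N_l\to\infty$ with $\cos\phi(N_l^2)=0$. Put $\psi_l=h\xi_1\cos N_lx_1$ and
$$\theta^l=\theta+\xi_1^{-1}\bigl(U_2^2\psi_l,\ -U_1U_2\psi_l\bigr).$$
Then $\theta^l\in\cG$ and $\theta^l-\theta$ is continuous. Applying (\ref{symbol}) to $\sin^2\phi$ and $\sin\phi\cos\phi$, we obtain (\ref{osc}) for $p=1$. The case $p=2$ is symmetric, with $\sin\phi(N_l^2)=0$. Lemma~\ref{baire}, with $d=2$, provides the two sets.
\end{proof}

The next theorem shows that two sets cannot in general be replaced by one. Applied to the product of an interval and a ball, it also shows that (H2) cannot be deleted from Theorem~\ref{one}.

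\begin{Theorem}\label{ball}
Suppose that a factor of $\Omega$ is a ball of dimension $d\ge3$. Then there is a $y_0\in L^2(\Omega)$ such that the solution of (\ref{state}) satisfies $y(T)\ne0$ for every measurable $\omega$, every $T>0$ and every $\alpha\in L^1(0,T)$.
\end{Theorem}

\begin{proof}
Write $x=(x',\rho\sigma)$, where $\rho>0$ and $\sigma\in\mathbb S^{d-1}$ are polar coordinates in the ball, and $x'$ is absent if $r=1$. The function $Y_l(\sigma)={\rm Re}\,(\sigma_1+\ii\sigma_2)^l$ is a spherical harmonic of degree $l$. By separation of variables, each distinct eigenvalue $\la$ has a normalized eigenfunction $\zeta_\la=f_\la(x',\rho)Y_{l(\la)}(\sigma)$. We can arrange that $l(\la)\ge1$ for at least one $\la$. Put $y_0=\sum_\la e^{-\la}\zeta_\la$.

Suppose that $y(T)=0$. By (\ref{moment}), the projection of $\chi_\omega\xi_1$ on each eigenspace is a nonzero multiple of $\zeta_\la$. Thus
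\begin{equation}\label{sector}
\chi_\omega\xi_1=\sum_\la c_\la\zeta_\la,\qquad c_\la\ne0\ \mbox{ for all }\la.
\end{equation}
For a.e.\ $(x',\rho)$, the restriction of this function to the sphere is therefore an $L^2$ sum $\sum_la_lY_l$.

The image of surface measure under $\sigma\mapsto w=\sigma_1+\ii\sigma_2$ has density $c(1-|w|^2)^{(d-4)/2}$ on the open unit disc. Hence $\|Y_l\|^2_{L^2(\mathbb S^{d-1})}\asymp(1+l)^{1-d/2}$, and the $a_l$ grow at most polynomially. So $\sum_la_l\,{\rm Re}\,w^l$ is harmonic in the disc. Since $\xi_1$ is constant on the sphere, this harmonic function takes at most two values almost everywhere, and it must be constant. Thus $\chi_\omega\xi_1$ does not depend on $\sigma$, which contradicts (\ref{sector}).
\end{proof}

\section{Further studies on the condition (H2) and on the sets}

We first verify (H2) in the two cases announced in the introduction. We then show that the sets of Theorem~\ref{one} may have to be very irregular, and we close with two questions.

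\begin{Remark}\label{boxgap}\rm
The eigenvalues of the box (\ref{box}) are $\sum_p2^{(p-1)/n}k_p^2$, with integers $k_p\ge1$. The numbers $2^{(p-1)/n}$ are linearly independent over $\mathbb Q$. So $\la_{i+1}-\la_i$ is a nonzero algebraic integer in $\mathbb Q(2^{1/n})$, and its conjugates are bounded by $2n\la_{i+1}$. Its norm has modulus at least one. Therefore
\begin{equation}\label{liouville}
\la_{i+1}-\la_i\ge c\,\la_{i+1}^{1-n},
\end{equation}
and $\Omega_\star$ satisfies (H1) and (H2).
\end{Remark}

In the plane we use the perturbations of Micheletti \cite{Mi}, who proved that simplicity is generic. The auxiliary lemma below combines Hadamard's variational formula with Minami's estimate \cite{Min}, for which we follow the argument of \cite{CGK}.

\begin{Lemma}\label{generic}
Let $\Omega_0\subset\R^2$ be a bounded $C^3$ domain. The maps $\psi$ for which $(I+\psi)(\Omega_0)$ satisfies (H2) form a dense $G_\delta$ subset of $\{\psi\in C^3(\R^2;\R^2)\mid\|\psi\|_{C^3}<1/4\}$.
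\end{Lemma}

\begin{proof}
For fixed $m$, the inequality in (H2) is an open condition on $\psi$. By Baire's theorem, it suffices to show that any planar $C^3$ domain $\Omega$ has perturbations $(I+V)(\Omega)$ satisfying this inequality, with $m$ arbitrarily large and $\|V\|_{C^3}$ arbitrarily small.

Since $\la_m\asymp m$, we can take $m$ large with $\la_{m+1}-\la_m\ge c$. We write $X\lesssim Y$ if $X\le m^CY$, with $C$ depending only on $\Omega$. Put $h=e^{-(\log m)^2}$, which is eventually smaller than any power of $m$, and put $\tau=h^9$. Let $\nu$ be the outer normal, and set
$$D={\rm diag}(\la_1,\dots,\la_m),\qquad v=(\partial_\nu\xi_i)_{i\le m},\qquad B(V)=\int_{\partial\Omega}(V\cdot\nu)\,vv^T.$$
By Schauder estimates, $\|v\|_{C^1(\partial\Omega)}\lesssim1$.

\step{Step 1. If $\epsilon=\|V\|_{C^3}\le h$, the first $m$ eigenvalues of $(I+V)(\Omega)$ differ from those of $D-B(V)$ by $\lesssim\epsilon^2$.}
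Let $\Phi=I+V$. Pull back the Dirichlet form by the unitary map $u\mapsto((\det\Phi')^{-1/2}u)\circ\Phi^{-1}$. This gives a form $a_V=a_0+a_V'+O(\epsilon^2)$ on $H_0^1(\Omega)$, where $a_V'=O(\epsilon)$ is linear in $V$.

Split $u=u'+u''$, where $u'$ is the projection on the first $m$ modes. Then
$$2|a_V(u',u'')|\le m^{-2}a_0(u'',u'')+Cm^2\epsilon^2a_0(u',u').$$
Also $(1-C\epsilon-m^{-2})\la_{m+1}>(1+C\epsilon)\la_m$. By the min-max principle, the first $m$ eigenvalues of $a_V$ agree with those of the matrix $(a_V(\xi_i,\xi_j))_{i,j\le m}$ up to $\lesssim\epsilon^2$.

Put $Z=V\cdot\nabla+\frac12{\rm div}\,V$ and $X_{ij}=\langle Z\xi_i,\xi_j\rangle=-X_{ji}$. Differentiation and Green's formula give
\begin{align}
a_V'(\xi_i,\xi_j)&=B(V)_{ij}-\int_\Omega(\nabla Z\xi_i\cdot\nabla\xi_j+\nabla\xi_i\cdot\nabla Z\xi_j)\notag\\
&=-B(V)_{ij}+(\la_i-\la_j)X_{ij}.\label{hadamard}
\end{align}
So the matrix above equals $e^{-X}(D-B(V))e^X$ up to $\lesssim\epsilon^2$. Since $e^X$ is orthogonal, the assertion follows.

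\step{Step 2. Rank one perturbations separate the eigenvalues of $D$.}
For the dilation field $V(x)=x$ we have $a_V'=-2a_0$. So (\ref{hadamard}) gives $B(x)=2D+DX-XD$, with $\|X\|\lesssim1$. Let $w$ be a unit vector with $|(D-E)w|\le h$ for some real $E$. Then
$$w^TB(x)w\ge2\la_1-2h\|X\|\ge\la_1,$$
and hence $\max_{\partial\Omega}|v\cdot w|\ge c$. Take a sufficiently fine net $x^1,\dots,x^J$ of $\partial\Omega$, with $J\lesssim1$, and put $v_p=v(x^p)$. Then $\sum_p(v_p\cdot w)^2\ge c$ for all such $w$.

Let $G=D+\tau\sum_pt_pv_pv_p^T$, where the $t_p$ are independent and uniform on $[0,1]$. The last bound applies to every unit eigenvector of $G$. So the number $\cN$ of eigenvalues of $G$ in an interval $I$ satisfies
$$\cN\le C\sum_pv_p^T\chi_I(G)v_p.$$
The spectral averaging inequality \cite{SW} states that $\int_\R u^T\chi_I(G_0+suu^T)u\,ds\le|I|$ for any symmetric $G_0$ and any vector $u$. Hence $\mathbb E\,\cN\le CJ|I|/\tau$.

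Let $\cN_p$ be the same count after $t_p$ is replaced by an independent copy. By interlacing, $\cN-1\le\cN_p$. Integrating first in $t_p$, we obtain
$$\mathbb E\,\cN(\cN-1)\le C\sum_p\mathbb E\bigl[\cN_p\,v_p^T\chi_I(G)v_p\bigr]\le(CJ|I|/\tau)^2.$$
Let $0<\delta<1$. Since $\|G-D\|\lesssim\tau$, two eigenvalues at distance at most $\delta\tau$ lie together in one of $\lesssim1/\delta$ fixed intervals of length $2\delta\tau$. The probability of this event is therefore $\lesssim\delta$. So we can fix the $t_p$ in such a way that all gaps of $G$ are at least $m^{-C}\tau$.

\step{Step 3. The perturbed domain.}
Let $\varphi_p\ge0$ be a smooth bump of radius $h$ about $x^p$, with $\int_{\partial\Omega}\varphi_p\,\nu(x^p)\cdot\nu=1$ and $\|\varphi_p\|_{C^3}\le Ch^{-4}$. Put $V=-\tau\sum_pt_p\varphi_p\,\nu(x^p)$. Then
$$\epsilon\lesssim h^5,\qquad\epsilon^2\lesssim\tau h,\qquad\|D-B(V)-G\|\lesssim\tau h.$$
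By Steps 1 and 2, the first $m-1$ gaps of $(I+V)(\Omega)$ exceed $h^{10}$ for large $m$. So does the $m$-th gap, because each eigenvalue changes by a factor $1+O(\epsilon)$. Finally, $h^{10}>\exp(-cm^{1/10})$ for any fixed $c>0$ and large $m$.
\end{proof}

\begin{Theorem}\label{rough}
Let $\Omega=\Omega_\star$ with $n\ge5$, and let $y_0=\sum_i\exp(-\la_i^{9/8})\,\xi_i$. Suppose that $y(T)=0$ in (\ref{state}) for some measurable $\omega$, some $T>0$ and some $\alpha\in L^1(0,T)$. Then $0<|\omega\cap B|<|B|$ for every ball $B\subset\Omega$. In particular, $\omega$ is not open.
\end{Theorem}

\begin{proof}
Put $b_i=\langle\chi_\omega\xi_1,\xi_i\rangle$ and $F(z)=\int_0^Te^{zt}\alpha(t)\,dt$. By (\ref{moment}),
\begin{equation}\label{bF}
b_iF(\la_i)=-e^{-\la_i^{9/8}},\qquad\mbox{and hence}\qquad|b_i|\ge e^{-C\la_i^{9/8}}.
\end{equation}

\step{Step 1. The set $S=\{i\mid|b_i|>\exp(-\frac12\la_i^{9/8})\}$ satisfies $\#\{i\in S\mid\la_i\le\Lambda\}\le C\Lambda$.}
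The function $F$ is nonzero and of exponential type. By Jensen's formula, it has at most $C\Lambda$ zeros in $|z|\le2\Lambda$. Remove a possible zero at the origin, and apply the Poisson--Jensen formula in this disc.

By Harnack's inequality, the harmonic part is at least $-C\Lambda$ on $|z|\le\Lambda$. There the Blaschke factor of a zero $a$ has modulus at least $|z-a|/(3\Lambda)$. Hence $\log|F(\la)|\ge-C\Lambda\log\Lambda$ whenever $\la\in[\Lambda/2,\Lambda]$ is at distance at least $\Lambda^{-n}$ from the zeros.

For large $\Lambda$, (\ref{bF}) now shows that each $\la_i\in[\Lambda/2,\Lambda]$ with $i\in S$ lies within $\Lambda^{-n}$ of a zero. By (\ref{liouville}), different indices give different zeros. Summing over dyadic intervals proves the bound.

\step{Step 2. The function $\chi_\omega$ is not a.e.\ constant on any ball.}
Suppose that $\chi_\omega=a\in\{0,1\}$ a.e.\ on a ball. Rescale the box to $(0,\pi)^n$, and extend $(\chi_\omega-a)\xi_1$ to a function that is odd and $2\pi$-periodic in each variable. This function $f=\sum_{k\in\mathbb Z^n}f_ke^{\ii k\cdot x}$ vanishes on a cube $Q$. By (\ref{bF}) and Step 1,
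\begin{equation}\label{coeff}
|f_k|\ge e^{-C|k|^{9/4}}\ \mbox{ if all }k_p\ge2,\qquad|f_k|\le Ce^{-|k|^{9/4}/2}\ \mbox{ if }k\notin\Sigma,
\end{equation}
where $\Sigma\subset\mathbb Z^n$ has at most $CR^2$ points with $|k|\le R$.

Let $d$ be a large integer, and let $R=cd^{5/2}$, with $c$ so small that $CR^2<d^5\le d^n$. By counting dimensions, there is a nonzero polynomial $P$, of degree less than $d$ in each variable, which vanishes on $\Sigma\cap\{|k|\le R\}$. Normalize it so that $\max|P|=1$ on $\{2,\dots,d+1\}^n$. Lagrange interpolation gives
$$|P(k)|\le(|k|+d+1)^{nd}.$$
Put $L=d^{21/20}$ and $v=\sum_{|k|\le L}P(k)f_ke^{\ii k\cdot x}$. The moduli of the coefficients of $v$ have sum at most $e^{Cd\log d}$. By (\ref{coeff}), one of them is at least $e^{-Cd^{9/4}}$.

Fix a Gevrey function $\varphi\ge0$, compactly supported in $Q$ and equal to one on a smaller cube $Q'$, whose Fourier coefficients are $O(\exp(-|k|^{19/20}))$. Trigonometric polynomials of degree at most $L$ satisfy $\|v\|_{L^2((0,2\pi)^n)}\le e^{CL}\|v\|_{L^2(Q')}$; this is Tur\'an's inequality (see \cite{Na}) applied in each variable. Thus
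\begin{equation}\label{lower}
\int\varphi|v|^2\ge e^{-Cd^{9/4}}.
\end{equation}

On the other hand, the distribution $P(-\ii\nabla)f$ vanishes on $Q$. Testing it against $\varphi\bar v$ gives
$$\int\varphi|v|^2=-\sum_{|k|>L}P(k)f_k\int e^{\ii k\cdot x}\varphi\bar v\,dx.$$
For $L<|k|\le R$, only the points $k\notin\Sigma$ contribute. By (\ref{coeff}), their total is at most $\exp(Cd\log d-\frac12d^{189/80})$. For $|k|>R$ we have $|k|\ge2L$ and $d\le C|k|^{2/5}$, and each term is at most $\exp(Cd\log|k|-(|k|/2)^{19/20})$. Their total is at most $C\exp(-cd^{19/8})$.

Both $189/80$ and $19/8$ exceed $9/4$. For large $d$, this contradicts (\ref{lower}).
\end{proof}

\begin{Remark}\rm
Two questions are left open.

$(i)$ Does one set suffice on a generic $C^3$ domain of dimension $n\ge3$? Without a factor of low dimension, a window of unit width around the frequency $N$ contains on average about $N^{n-1}$ eigenvalues. It contributes about $N^{n-3}$ to the M\"untz sum, so our construction stops precisely at $n=3$.

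$(ii)$ Can the set in Theorem~\ref{one} be taken open when $2\le n\le4$? Theorem~\ref{rough} does not cover these dimensions.
\end{Remark}

\end{document}
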